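# Generic eigenstructures of complex Hermitian pencils: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Terán, Dmytryshyn, and Dopico described the set of complex Hermitian $n\times n$ pencils of rank at most $r$, for $n\ge 2$ and $1\le r\le n$, as a finite union of closures of explicit bundles, none of which meets the closure of another. We give a short proof of their two theorems, the one for $r=n$ and the one for $r<n$. It uses only the Hermitian Kronecker canonical form and elementary facts about ranks, signatures, and roots of polynomials. Each generic bundle is characterized by three conditions. These conditions survive small Hermitian perturbations of the pencil that keep its rank at most $r$, and they can be reached from any pencil of the set along a straight segment. The proof also shows that the generic bundles are open in this set.

**Key words.** Matrix pencil, Hermitian pencil, rank, congruence, bundle, closure, sign characteristic.

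**AMS subject classifications.** 15A22, 15A18, 15A21.

## 1. Introduction

The *complete eigenstructure* of a matrix pencil consists of its eigenvalues, with their partial multiplicities, and its minimal indices. For a Hermitian pencil it also includes the *sign characteristic*, a list of signs attached to the real and infinite eigenvalues. The *generic* eigenstructures of a set of pencils form an irredundant list such that every member of the set is a limit of members whose eigenstructure is in the list. They are known for several sets of complex pencils, including:

- square singular pencils [16] and rectangular pencils [6];
- unstructured pencils of bounded rank [4];
- skew-symmetric [7] and symmetric [1] pencils of bounded rank.

The case of Hermitian $n\times n$ pencils of rank at most $r$ was settled by De Terán, Dmytryshyn, and Dopico [3, Theorems 4.1 and 5.1]. There are $(\lfloor r/2\rfloor+1)\lfloor (r+3)/2\rfloor$ generic eigenstructures, and non-real eigenvalues occur in them only if $r=n$.

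The proof in [3] reaches a generic eigenstructure through a chain of perturbations. It needs a lemma that raises the rank, five closure inclusions for canonical blocks, and two lemmas that assemble these inclusions in direct sums. Two of the inclusions rest on earlier results about orbit closures (see [14] and [1]). For $r<n$, the generic bundles are then separated by three different arguments. One uses majorization of minimal indices. Another combines a unitary anti-triangular form with compactness and the divisibility of minors. The third compares signatures.

We replace this by two steps, which are almost the same for $r=n$ and $r<n$.

- We characterize each generic bundle by three conditions that are stable under small perturbations within the set. So the generic bundles are relatively open. Since they are disjoint, none meets the closure of another.
- After a permutation, every canonical form lies in a convex set of pencils of rank at most $r$ that also contains a generic pencil. The three conditions hold at all but finitely many points of the segment joining the two.

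One segment thus raises the rank, splits the Jordan blocks, removes the infinite eigenvalue and, if $r<n$, removes the non-real eigenvalues and balances the minimal indices. No result on closures of orbits or bundles is used. The codimensions computed in [3, §6] are a separate result, which we do not revisit.

Several ingredients have precedents. The permuted form in Lemma 3.3 is a matrix version of the rank-one decomposition of De Terán, Mehl, and Mehrmann [5, Theorem 2; see also the proof of Theorem 3]. Related block patterns appear in [12] and, for symmetric pencils, in [1, 13]. Detecting minimal indices with block Toeplitz matrices is classical [8, Ch. XII], and Van Dooren and Dopico [15] used their ranks to certify that minimal indices differ by at most one. The link between the sign characteristic and changes of signature along the real line is also classical [9]. Counting signs through the leading coefficient is taken from [3]. Openness of the generic bundles in the complex symmetric case was proved in [2, §7]. Our contribution is the characterization in Proposition 3.1 and its use for both halves of the proof.

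Section 2 fixes the notation, and Section 3 contains the arguments common to all $r$. The theorems for $r=n$ and $r<n$ are stated and proved in Sections 4 and 5. Section 6 gives a summary.

## 2. Definitions and notation

Throughout, $n\ge2$ and $1\le r\le n$ are fixed. For a complex pencil $\mathcal H(\lambda)=A+\lambda B$ we put $\mathcal H^*=A^*+\lambda B^*$, and we call $B$ the *leading coefficient*. The pencil is *Hermitian* if $\mathcal H^*=\mathcal H$. Its *rank* is its rank over the field $\mathbb C(\lambda)$. The pencils $Q^*\mathcal HQ$, with $Q$ constant and invertible, are *congruent* to $\mathcal H$.

We write $\mathbb H_r$ for the set of Hermitian $n\times n$ pencils of rank at most $r$, with the Euclidean topology. It is defined by the vanishing of minors, so it is closed in the space $\mathbb H_n$ of all Hermitian $n\times n$ pencils. The *signature* of a Hermitian matrix lists its numbers of positive, negative, and zero eigenvalues. "For almost all $\tau$" means for all but finitely many $\tau\in[0,1]$.

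The canonical form is built from the following pencils, whose unspecified entries are zero.

- $\mathcal J_k(\mu)$, for $\mu\in\mathbb C$, is $k\times k$. Its $(i,j)$ entry is $\lambda-\mu$ if $i+j=k+1$, and $1$ if $i+j=k$.
- $\mathcal J_k(\infty)$ is $k\times k$. Its $(i,j)$ entry is $1$ if $i+j=k+1$, and $\lambda$ if $i+j=k$.
- $\mathcal L_k$ is $k\times(k+1)$, with $\lambda$ in the positions $(i,i)$ and $1$ in the positions $(i,i+1)$.

We also set
$$
\mathcal J_k(\mu,\bar\mu)=\begin{bmatrix}0&\mathcal J_k(\bar\mu)\\ \mathcal J_k(\mu)&0\end{bmatrix},
\qquad
\mathcal M_k=\begin{bmatrix}0&\mathcal L_k^{\top}\\ \mathcal L_k&0\end{bmatrix},
$$
where $\mathcal M_0$ is the $1\times1$ zero pencil.

**Theorem 2.1** (Hermitian Kronecker canonical form [11, Theorem 6.1]). *Each Hermitian pencil $\mathcal H$ is congruent to a direct sum $\mathrm{HKCF}(\mathcal H)$, unique up to the order of the summands, of blocks of the following types:*

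- (i) *$\sigma\mathcal J_k(a)$, where $a\in\mathbb R$ and $\sigma=\pm1$;*
- (ii) *$\sigma\mathcal J_k(\infty)$, where $\sigma=\pm1$;*
- (iii) *$\mathcal J_k(\mu,\bar\mu)$, where $\operatorname{Im}\mu>0$;*
- (iv) *$\mathcal M_k$, where $k\ge0$.*

The blocks of types (i)–(iii) form the *regular part*. Its determinant is a nonzero polynomial, whose roots $a,\mu,\bar\mu$ are the *finite eigenvalues* of $\mathcal H$. The block $\mathcal M_k$ has size $2k+1$ and rank $2k$, so there are $n-\operatorname{rank}\mathcal H$ blocks of type (iv). Their subscripts are the *minimal indices*.

As in [3], the *bundle* $\mathcal B^H(\mathcal H)$ consists of the Hermitian pencils whose canonical form is that of $\mathcal H$ up to the values of the finite eigenvalues. Distinct eigenvalues must remain distinct, and each block keeps its type, size, and sign. Bundles are invariant under congruence, and hence so are their closures $\overline{\mathcal B^H}(\mathcal H)$.

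A pair of integers $(c,d)$ is *admissible* if $0\le d\le\lfloor r/2\rfloor$ and $0\le c\le r-2d$. For such a pair, choose distinct real numbers $a_1,\dots,a_{r-2d}$ and put
$$
\mathcal D_{c,d}=\operatorname{diag}\big(\lambda-a_1,\dots,\lambda-a_c,\,-(\lambda-a_{c+1}),\dots,-(\lambda-a_{r-2d})\big).
$$
If $r=n$, choose distinct $\mu_1,\dots,\mu_d$ with positive imaginary parts and define
$$
\mathcal R_{c,d}=\operatorname{diag}\big(\mathcal J_1(\mu_1,\bar\mu_1),\dots,\mathcal J_1(\mu_d,\bar\mu_d),\mathcal D_{c,d}\big).\tag{2.1}
$$
If $r<n$, write $d=(n-r)\alpha+s$ with integers $\alpha\ge0$ and $0\le s<n-r$, and define
$$
\mathcal K_{c,d}=\operatorname{diag}\big(\underbrace{\mathcal M_{\alpha+1},\dots,\mathcal M_{\alpha+1}}_{s},\underbrace{\mathcal M_{\alpha},\dots,\mathcal M_{\alpha}}_{n-r-s},\mathcal D_{c,d}\big).\tag{2.2}
$$
We write $\mathcal G_{c,d}$ for whichever of (2.1) and (2.2) applies. It has rank $r$, and its bundle does not depend on the chosen eigenvalues. By the uniqueness in Theorem 2.1, different admissible pairs give disjoint bundles.

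We use four elementary facts.

- **(F1)** The leading coefficient of $\mathcal H$ and the matrices $\mathcal H(x)$, $x\in\mathbb C$, have rank at most $\operatorname{rank}\mathcal H$. Indeed, their minors are coefficients or values of the minors of $\mathcal H$.
- **(F2)** A sufficiently small perturbation cannot lower the rank of a matrix. If the entries of $M(\tau)$ are polynomials in $\tau$, then $\operatorname{rank}M(\tau)\ge\operatorname{rank}M(1)$ for almost all $\tau$. For both claims, consider a nonzero minor of maximal order.
- **(F3)** If $M$ is Hermitian of rank $r$, then all Hermitian matrices of rank at most $r$ close enough to $M$ have the signature of $M$. Indeed, the $r$ nonzero eigenvalues keep their signs, and the others must remain zero.
- **(F4)** If $L$ has rank $k$, then $\left[\begin{smallmatrix}0&L^*\\L&0\end{smallmatrix}\right]$ has exactly $k$ positive and $k$ negative eigenvalues, namely plus and minus the nonzero singular values of $L$. This applies to the leading coefficients of $\mathcal M_k$ and $\mathcal J_k(\mu,\bar\mu)$, and to their values at every real point.

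## 3. Some auxiliary results

For $\mathcal H=A+\lambda B\in\mathbb H_n$, let $\nu_k(\mathcal H)$ be the dimension of the complex vector space of all $y\in\mathbb C[\lambda]^n$ with $\deg y<k$ and $\mathcal Hy=0$. Thus $\nu_0=0$. For $k\ge1$, comparing coefficients gives
$$
\nu_k(\mathcal H)=kn-\operatorname{rank}\begin{bmatrix}A&&\\B&\ddots&\\&\ddots&A\\&&B\end{bmatrix}_{(k+1)n\times kn}.\tag{3.1}
$$
The number $\nu_k$ is invariant under congruence and additive over direct sums, and it vanishes for the regular part. The polynomial null vectors of $\mathcal M_e$ are the polynomial multiples of $(1,-\lambda,\dots,(-\lambda)^e,0,\dots,0)^\top$. So, if the $e_i$ are the minimal indices of $\mathcal H$, then
$$
\nu_k(\mathcal H)=\sum_i\max\{k-e_i,0\}.\tag{3.2}
$$

**Proposition 3.1** (Recognizing the generic bundles). *Let $(c,d)$ be admissible and let $\mathcal H\in\mathbb H_r$. Then $\mathcal H\in\mathcal B^H(\mathcal G_{c,d})$ if and only if the following conditions hold.*

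- **(C1)** *The leading coefficient of $\mathcal H$ has signature $(c+d,\,r-c-d,\,n-r)$.*
- **(C2)** *$\operatorname{rank}\mathcal H(x)<r$ for at least $r-2d$ distinct real numbers $x$.*
- **(C3)** *If $r=n$, then $\det\mathcal H$ has at least $2d$ distinct non-real roots. If $r<n$, then $\nu_\alpha(\mathcal H)=0$ and $\nu_{\alpha+1}(\mathcal H)\le n-r-s$.*

*Proof.* The conditions are invariant under congruence, and $\mathcal G_{c,d}$ satisfies them by (F4) and (3.2). So they are necessary.

Conversely, assume that they hold. By (C1) and (F1), $\operatorname{rank}\mathcal H=r$. Hence $\mathcal H$ has $n-r$ minimal indices $e_i$, and its regular part has size $r-2\sum_i e_i$. The blocks of type (iv) have constant rank on $\mathbb R$, so the numbers in (C2) are eigenvalues of the regular part.

If $r=n$, then (C2) and (C3) supply $n$ distinct finite eigenvalues, of which $n-2d$ are real.

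If $r<n$, then (C2) gives $r-2d\le r-2\sum_i e_i$. By (3.2), condition (C3) says that every $e_i$ is at least $\alpha$ and that at least $s$ of them exceed $\alpha$. Therefore
$$
d=(n-r)\alpha+s\le\sum_i e_i\le d .
$$
So the minimal indices are exactly those of $\mathcal K_{c,d}$. The regular part then has size $r-2d$ and has $r-2d$ distinct real eigenvalues.

In both cases, the number of distinct finite eigenvalues equals the size of the regular part. Hence this part has no block of type (ii), and all its blocks have $k=1$. Thus $\mathcal H\in\mathcal B^H(\mathcal G_{c',d})$ for some $c'$, and (C1) forces $c'=c$. ∎

**Proposition 3.2.** *For every admissible pair $(c,d)$, the bundle $\mathcal B^H(\mathcal G_{c,d})$ is open in $\mathbb H_r$.*

*Proof.* Let $\mathcal H$ belong to the bundle. Choose real numbers $x_0<\dots<x_{r-2d}$ that are not eigenvalues of $\mathcal H$, with exactly one eigenvalue in each interval $(x_{j-1},x_j)$. Every $\mathcal H(x_j)$ has rank $r$. Between $x_{j-1}$ and $x_j$, exactly one block $\pm(\lambda-a_i)$ of $\mathrm{HKCF}(\mathcal H)$ changes sign, while the blocks of types (iii) and (iv) keep their signatures by (F4). So $\mathcal H(x_{j-1})$ and $\mathcal H(x_j)$ have different signatures.

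Let $\widetilde{\mathcal H}\in\mathbb H_r$ be close enough to $\mathcal H$. By (F1) and (F3), it satisfies (C1), and each $\widetilde{\mathcal H}(x_j)$ has the signature of $\mathcal H(x_j)$. If $\widetilde{\mathcal H}(x)$ had rank $r$ throughout $[x_{j-1},x_j]$, its signature would be locally constant there by (F3), and hence constant. So the rank drops inside each of these intervals, which gives (C2).

Condition (C3) persists by continuity of the roots of the determinant if $r=n$, and by (3.1) and (F2) if $r<n$. By Proposition 3.1, $\widetilde{\mathcal H}$ belongs to the bundle. ∎

For an admissible pair $(c,d)$, let $\mathbb S_{c,d}$ be the set of Hermitian pencils of the form
$$
\mathcal H=\begin{bmatrix}\mathcal X&\mathcal Y&\mathcal Z\\ \mathcal Y^*&\mathcal D&0\\ \mathcal Z^*&0&0\end{bmatrix},
\qquad
\mathcal D=\operatorname{diag}(\ell_1,\dots,\ell_{r-2d}),\quad \ell_i=u_i+\lambda v_i,\tag{3.3}
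$$
where the diagonal blocks have sizes $d$, $r-2d$, and $n-r+d$, and where $v_i\ge0$ for $i\le c$ and $v_i\le0$ for $i>c$. The numbers $u_i,v_i$ are real, and the set $\mathbb S_{c,d}$ is convex. Deleting the first $d$ rows and columns lowers the rank by at most $2d$, so
$$
\operatorname{rank}\mathcal H(x)\le 2d+\operatorname{rank}\mathcal D(x)\le r\qquad(x\in\mathbb C).\tag{3.4}
$$
The same inequalities hold for the leading coefficients. In particular, $\mathbb S_{c,d}\subseteq\mathbb H_r$.

**Lemma 3.3.** *Let $\mathcal H\in\mathbb H_r$. Suppose that $\mathrm{HKCF}(\mathcal H)$ has exactly $m$ blocks of odd size among those of types (i) and (ii), and that exactly $c$ of these $m$ blocks are of type (i) with $\sigma=+1$. Put $d=(\operatorname{rank}\mathcal H-m)/2$. Then $(c,d)$ is admissible, and $\mathcal H$ is congruent to a pencil in $\mathbb S_{c,d}$ whose nonzero $\ell_i$ are the central entries of these $m$ blocks.*

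*Proof.* Mark the first $\lfloor k/2\rfloor$ indices of each block of type (i) or (ii), and the last $k$ indices of each block of type (iii) or (iv). A block of rank $\rho$ receives $\lfloor\rho/2\rfloor$ marks, so there are $d$ marks in all. Also $c\le m\le r-2d$, so $(c,d)$ is admissible.

Consider the entries whose row and column are both unmarked. In blocks of types (iii) and (iv) they vanish. In a block of type (i) or (ii), their positions satisfy $i,j\ge\lfloor k/2\rfloor+1$, whereas nonzero entries require $i+j\le k+1$. Both hold only if $k$ is odd and $i=j=(k+1)/2$. This central entry is $\sigma(\lambda-a)$ or $\sigma$.

Now permute rows and columns simultaneously. Put the marked indices first, then the $c$ central indices with entry $+(\lambda-a)$, then the other $m-c$ central indices, and then the rest. The result lies in $\mathbb S_{c,d}$, with $\ell_i=0$ for $i>m$. ∎

The pair $(c,d)$ in Lemma 3.3 does not involve the values of the finite eigenvalues, so it is the same for all pencils in $\mathcal B^H(\mathcal H)$. For $\mathcal H=\mathcal G_{c,d}$ it is $(c,d)$ itself. We may therefore fix a pencil
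$$
\widehat{\mathcal G}_{c,d}\in\mathbb S_{c,d}\cap\mathcal B^H(\mathcal G_{c,d})
$$
whose middle block in (3.3) is $\mathcal D_{c,d}$.

**Lemma 3.4.** *Let $(c,d)$ be admissible, let $\mathcal H_0\in\mathbb S_{c,d}$, and put*
$$
\mathcal H_\tau=(1-\tau)\mathcal H_0+\tau\,\widehat{\mathcal G}_{c,d},\qquad 0\le\tau\le1.\tag{3.5}
$$
*Then $\mathcal H_\tau\in\mathbb S_{c,d}\subseteq\mathbb H_r$ for all such $\tau$, and $\mathcal H_\tau$ satisfies (C1) and (C2) for almost all $\tau$.*

*Proof.* The first claim follows from convexity. Let $B_\tau$ be the leading coefficient of $\mathcal H_\tau$. At $\tau=1$, this matrix has rank $r$ and the polynomials $\ell_i$ are pairwise linearly independent. Apply (F2) to $B_\tau$ and to the $2\times2$ coefficient matrices of the pairs $\ell_i,\ell_j$. It shows that both properties hold for almost all $\tau$. Fix such a $\tau$.

Since $\operatorname{rank}B_\tau=r$, the version of (3.4) for leading coefficients shows that every $v_i$ is nonzero. So each $\ell_i$ has a real root, and these $r-2d$ roots are distinct by pairwise independence. By (3.4), the rank of $\mathcal H_\tau(x)$ is less than $r$ at each of them. This is (C2).

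Deleting the first $d$ rows and columns of $B_\tau$ leaves $\operatorname{diag}(v_1,\dots,v_{r-2d},0,\dots,0)$, which has $c$ positive and $r-2d-c$ negative entries. By Cauchy's interlacing theorem [10, §4.3], $B_\tau$ has at most $c+d$ positive and at most $r-c-d$ negative eigenvalues. These bounds add up to $r=\operatorname{rank}B_\tau$, so both are attained. This is (C1). ∎

It remains to check (C3) along the segment (3.5).

## 4. The case of Hermitian pencils without rank constraint

Parts (i)–(iii) of the following theorem are [3, Theorem 4.1].

**Theorem 4.1** (Generic eigenstructures for $r=n$). *Let $r=n\ge2$. Let $\mathcal R_{c,d}$ be given by (2.1), where the pairs $(c,d)$ range over $0\le d\le\lfloor n/2\rfloor$ and $0\le c\le n-2d$.*

- (i) *For each $\mathcal H\in\mathbb H_n$ there is a pair $(c,d)$ with $\overline{\mathcal B^H}(\mathcal H)\subseteq\overline{\mathcal B^H}(\mathcal R_{c,d})$.*
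- (ii) *If $(c',d')\ne(c,d)$, then $\mathcal B^H(\mathcal R_{c',d'})\cap\overline{\mathcal B^H}(\mathcal R_{c,d})=\emptyset$.*
- (iii) *$\mathbb H_n=\bigcup_{(c,d)}\overline{\mathcal B^H}(\mathcal R_{c,d})$.*
- (iv) *Each $\mathcal B^H(\mathcal R_{c,d})$ is open in $\mathbb H_n$.*

*Proof.* Part (iv) is Proposition 3.2. It implies (ii), because the bundles are disjoint. Part (iii) follows from (i).

To prove (i), take $(c,d)$ from Lemma 3.3. An arbitrary pencil in $\mathcal B^H(\mathcal H)$ is congruent to some $\mathcal H_0\in\mathbb S_{c,d}$. Define $\mathcal H_\tau$ by (3.5) and partition it as in (3.3). The block $\mathcal Z$ is square, so
$$
\det\mathcal H_\tau=\pm\,\ell_1\cdots\ell_{n-2d}\,\det\mathcal Z\,\det\mathcal Z^* .
$$
The discriminant of $\det\mathcal H_\tau$, regarded as a polynomial of formal degree $n$ in $\lambda$, is a polynomial in $\tau$ that does not vanish at $\tau=1$. Together with (C1), this shows that $\det\mathcal H_\tau$ has $n$ simple roots for almost all $\tau$.

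At least $2d$ of these are roots of $\det\mathcal Z\,\det\mathcal Z^*$. The two factors have conjugate coefficients, so a real root of either would be a multiple root of $\det\mathcal H_\tau$. Hence these $2d$ roots are non-real, and (C3) holds.

By Lemma 3.4 and Proposition 3.1, $\mathcal H_\tau\in\mathcal B^H(\mathcal R_{c,d})$ for almost all $\tau$. Letting $\tau\to0$ gives $\mathcal H_0\in\overline{\mathcal B^H}(\mathcal R_{c,d})$. This closed set is invariant under congruence, so it contains $\mathcal B^H(\mathcal H)$ and its closure. ∎

## 5. The case of Hermitian pencils of bounded rank

Parts (i)–(iii) of the following theorem are [3, Theorem 5.1].

**Theorem 5.1** (Generic eigenstructures for $r<n$). *Let $n\ge2$ and $1\le r\le n-1$. Let $\mathcal K_{c,d}$ be given by (2.2), where the pairs $(c,d)$ range over $0\le d\le\lfloor r/2\rfloor$ and $0\le c\le r-2d$.*

- (i) *For each $\mathcal H\in\mathbb H_r$ there is a pair $(c,d)$ with $\overline{\mathcal B^H}(\mathcal H)\subseteq\overline{\mathcal B^H}(\mathcal K_{c,d})$.*
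- (ii) *If $(c',d')\ne(c,d)$, then $\mathcal B^H(\mathcal K_{c',d'})\cap\overline{\mathcal B^H}(\mathcal K_{c,d})=\emptyset$.*
- (iii) *$\mathbb H_r$ is closed in $\mathbb H_n$, and $\mathbb H_r=\bigcup_{(c,d)}\overline{\mathcal B^H}(\mathcal K_{c,d})$.*
- (iv) *Each $\mathcal B^H(\mathcal K_{c,d})$ is open in $\mathbb H_r$.*

*Proof.* Part (iv) is Proposition 3.2, and we saw in Section 2 that $\mathbb H_r$ is closed. So $\mathbb H_r\setminus\mathcal B^H(\mathcal K_{c',d'})$ is closed. For $(c,d)\ne(c',d')$ it contains $\mathcal B^H(\mathcal K_{c,d})$, which proves (ii). The closed set $\mathbb H_r$ contains every $\mathcal B^H(\mathcal K_{c,d})$, so (iii) follows from (i).

To prove (i), take $(c,d)$ from Lemma 3.3. An arbitrary pencil in $\mathcal B^H(\mathcal H)$ is congruent to some $\mathcal H_0\in\mathbb S_{c,d}$. Define $\mathcal H_\tau$ by (3.5). By (3.1) and (F2), for almost all $\tau$ we have
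$$
\nu_\alpha(\mathcal H_\tau)\le\nu_\alpha(\mathcal H_1)=0,
\qquad
\nu_{\alpha+1}(\mathcal H_\tau)\le\nu_{\alpha+1}(\mathcal H_1)=n-r-s .
$$
This is (C3). By Lemma 3.4 and Proposition 3.1, $\mathcal H_\tau\in\mathcal B^H(\mathcal K_{c,d})$ for almost all $\tau$. Letting $\tau\to0$ gives $\mathcal H_0\in\overline{\mathcal B^H}(\mathcal K_{c,d})$. This closed set is invariant under congruence, so it contains $\mathcal B^H(\mathcal H)$ and its closure. ∎

In both theorems, the number of generic bundles is the number of admissible pairs,
$$
\sum_{d=0}^{\lfloor r/2\rfloor}(r-2d+1)=\left(\left\lfloor \frac r2\right\rfloor+1\right)\left\lfloor\frac{r+3}{2}\right\rfloor ,
$$
as found in [3].

**Remark 5.2.** The difference between the two theorems can be seen in the block $\mathcal Z$ of (3.3), which has size $d\times(n-r+d)$. For $r=n$ it is square, and the non-real eigenvalues are roots of $\det\mathcal Z$ or $\det\mathcal Z^*$. For $r<n$ its extra columns allow these eigenvalues to disappear.

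For example, let $n=3$, $r=2$, and $\mathcal H=\operatorname{diag}(\mathcal J_1(\mu,\bar\mu),\mathcal M_0)$. Then $(c,d)=(0,1)$, and along the segment (3.5)
$$
\mathcal Z=\begin{bmatrix}\lambda-(1-\tau)\mu&\ \tau\end{bmatrix}.
$$
As soon as $\tau>0$, this row has full rank at every $\lambda\in\mathbb C$.

## 6. Conclusions

We have derived both genericity theorems of [3] for complex Hermitian pencils from the canonical form and the conditions (C1)–(C3). The stability of these conditions makes the generic bundles open in $\mathbb H_r$, and this separates them. Their validity at almost all points of a segment places every bundle in $\mathbb H_r$ in the closure of a generic one. The parameters $(c,d)$ of one such generic bundle can be read off from the rank and the odd-sized blocks of types (i) and (ii), as in Lemma 3.3.

## References

Theorem and section numbers in [2], [3], and [5], and our description of the proof in [3], refer to the arXiv versions.

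[1] F. De Terán, A. Dmytryshyn, and F. M. Dopico, *Generic symmetric matrix pencils with bounded rank*, J. Spectr. Theory, 10 (2020), pp. 905–926.

[2] F. De Terán, A. Dmytryshyn, and F. M. Dopico, *Generic symmetric matrix polynomials with bounded rank and fixed odd grade*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 1033–1058; arXiv:1911.01408.

[3] F. De Terán, A. Dmytryshyn, and F. M. Dopico, *Generic eigenstructures of Hermitian pencils*, SIAM J. Matrix Anal. Appl., 45 (2024), pp. 260–283; arXiv:2209.10495.

[4] F. De Terán and F. M. Dopico, *A note on generic Kronecker orbits of matrix pencils with fixed rank*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 491–496.

[5] F. De Terán, C. Mehl, and V. Mehrmann, *Low-rank perturbation of regular matrix pencils with symmetry structures*, Found. Comput. Math., 22 (2022), pp. 257–311; arXiv:1902.00444.

[6] J. W. Demmel and A. Edelman, *The dimension of matrices (matrix pencils) with given Jordan (Kronecker) canonical forms*, Linear Algebra Appl., 230 (1995), pp. 61–87.

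[7] A. Dmytryshyn and F. M. Dopico, *Generic skew-symmetric matrix polynomials with fixed rank and fixed odd grade*, Linear Algebra Appl., 536 (2018), pp. 1–18.

[8] F. R. Gantmacher, *The Theory of Matrices*, Chelsea, New York, 1959.

[9] I. Gohberg, P. Lancaster, and L. Rodman, *Indefinite Linear Algebra and Applications*, Birkhäuser, Basel, 2005.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, Cambridge, 2013.

[11] P. Lancaster and L. Rodman, *Canonical forms for Hermitian matrix pairs under strict equivalence and congruence*, SIAM Rev., 47 (2005), pp. 407–443.

[12] C. Mehl, *Anti-triangular and anti-$m$-Hessenberg forms for Hermitian matrices and pencils*, Linear Algebra Appl., 317 (2000), pp. 143–176.

[13] A. Mokhtar, *Fano schemes of symmetric matrices of bounded rank*, arXiv:2310.07025, 2023.

[14] A. Pokrzywa, *On perturbations and the equivalence orbit of a matrix pencil*, Linear Algebra Appl., 82 (1986), pp. 99–121.

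[15] P. Van Dooren and F. M. Dopico, *Robustness and perturbations of minimal bases*, Linear Algebra Appl., 542 (2018), pp. 246–281.

[16] W. C. Waterhouse, *The codimension of singular matrix pairs*, Linear Algebra Appl., 57 (1984), pp. 227–245.
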